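\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\Large\textbf{On Recoded Ordered Treatments:\\ Short Proofs under Extensive Margin Compliance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rose and Shem-Tov study a binary instrument that satisfies the LATE assumptions and moves a treatment with finitely many ordered levels only from zero to a positive dose. They identify each complier group's treated mean and the pooled untreated mean, with or without covariates, and show that their assumptions are equivalent to a two-factor choice model. We give shorter, self-contained proofs of both results. The first rests on a denominator shared by all of the identifying weights. The second rests on explicit formulas for the two factors. Neither proof enumerates compliance types.
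\end{abstract}

Empirical studies often summarize a treatment that comes in doses, such as months of insurance, by whether any dose was received \citep[e.g.,][]{finkelstein}. An instrument that is valid for the dose need not be valid for this indicator, since it may change the dose of people who would be treated anyway \citep{ai95}. \citet{rst} add to the Local Average Treatment Effect (LATE) framework the assumption that no such people exist, which they call ``extensive margin compliers only'' (EMCO).

For a binary instrument and finitely many doses, they obtain two main results. The first is an identification theorem. Under LATE and EMCO, weights in the style of \citet{abadie} recover the treated outcomes of the compliers who move to each dose and the untreated outcomes of all compliers together. These are the components of the recoded Wald estimand. The second result is that LATE and EMCO are equivalent to a model in which one latent factor determines participation and another determines the dose.\footnote{We follow the numbering of their March 2024 revision. The identification theorem is their Proposition 5, with Proposition 2 as a special case. The equivalence is their Proposition 3.}

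This paper simplifies both proofs. The original proof of identification takes three kinds of weights in turn. For each, it expands the weighted moment by instrument arm, splits the result by compliance type, and matches terms. We instead put all the weights over one denominator, whose reciprocal has mean zero for every individual. This removes the non-compliers from every moment at once. What remains is a randomized experiment in which participation equals assignment, and the theorem follows by substitution.

The original proof of equivalence lists the compliance types, allots them intervals computed from their population shares, and checks that the resulting densities add to one. We write down the factors directly. Up to sign and added noise, one counts the instrument values at which a person participates and the other is her dose. The thresholds are consecutive integers, whatever the population, and a standard rescaling then makes the factors uniform.

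The ingredients have precedents. The cancellation of non-compliers goes back to \citet{ia94}. For binary treatments, complier distributions are identified by \citet{ir97} and \citet{abadie}, and the view of Abadie's weight as a device for finding compliers appears in \citet{aai}. The closest antecedent of our first step is Proposition 1 of \citet{ss}, who express the binary-treatment weights through the Horvitz--Thompson weight. Our common denominator is a rewriting of their factorization. They combine it with Abadie's theorem to obtain doubly robust moments, whereas we use it to prove that theorem and its extension to doses. Building a latent index by randomizing within types is an idea of \citet{vytlacil}, also used by \citet{rst}. Adding noise to a discrete variable and rescaling it is the distributional transform \citep{ruschendorf}, and separating participation from quantity is the hurdle structure of \citet{cragg}.

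Other related work treats identification in general selection models \citep{hp,nps,goff}. In particular, the argument for Theorem 1 of \citet{goff} yields the Wald ratios without covariates in a few lines, and we claim no saving over it for that special case alone. The saving concerns the full weighting theorem and the equivalence. The interpretation of the recoded estimand also follows from \citet{ah}. None of these results is an input below. We use only iterated expectations and the probability integral transform.

\section{Setting and assumptions}

The instrument is $Z\in\{0,1\}$, with $0<\Pr(Z=1)<1$. Potential treatments $D(0)$ and $D(1)$ lie in $\{0,\dots,\bar D\}$, and potential outcomes are $Y(0),\dots,Y(\bar D)$. We observe $Z$, $D=D(Z)$, $Y=Y(D)$, and possibly covariates $X$. Individual subscripts are omitted, and events of probability zero are ignored.

\begin{assumption}[LATE]\label{a:late}
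(i) $\E[D\mid Z=1]>\E[D\mid Z=0]$;
(ii) $(Y(0),\dots,Y(\bar D),D(0),D(1))\indep Z$;
(iii) $D(1)\ge D(0)$.
\end{assumption}

\begin{assumption}[EMCO]\label{a:emco}
If $D(1)>D(0)$, then $D(0)=0$.
\end{assumption}

Assumptions \ref{a:late}(iii) and \ref{a:emco} together say exactly that anyone whose treatment changes starts from zero:
\begin{equation}\label{e:key}
D(0)\in\{0,\,D(1)\}.
\end{equation}
Let $C=\{D(1)>D(0)\}$ be the event of being a complier. It is the disjoint union of the events $C_d=\{D(0)=0,\ D(1)=d\}$ for $d\ge1$. Given parts (ii) and (iii) of Assumption \ref{a:late}, the first stage is $\E[D(1)-D(0)]$, so part (i) is equivalent to $\Pr(C)>0$.

\section{Complier means: One denominator for all weights}

Write $\Delta[V]=\E[V\mid Z=1]-\E[V\mid Z=0]$ and $\omega_d=\Pr(C_d)/\Pr(C)$. The first result describes the recoded estimand and its identified components. Its sums run over the doses with $\omega_d>0$.

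\begin{proposition}[Rose and Shem-Tov]\label{p:wald}
Suppose Assumptions \ref{a:late} and \ref{a:emco} hold and $\E|Y|<\infty$. Then $\Delta[1(D=d)]=\Pr(C_d)$ for every $d\ge1$, and
\begin{align*}
\text{(i)}\quad &\frac{\Delta[Y1(D=0)]}{\Delta[1(D=0)]}=\E[Y(0)\mid C]=\sum_d\omega_d\,\E[Y(0)\mid C_d],\\
\text{(ii)}\quad &\frac{\Delta[Y1(D=d)]}{\Delta[1(D=d)]}=\E[Y(d)\mid C_d]\qquad\text{if } d\ge1 \text{ and }\Pr(C_d)>0,\\
\text{(iii)}\quad &\frac{\Delta[Y]}{\Delta[1(D>0)]}=\sum_d\omega_d\,\E[Y(d)-Y(0)\mid C_d].
\end{align*}
\end{proposition}

The full theorem covers general functions of the data and instruments that are valid only given $X$. Let $p=\Pr(Z=1\mid X)$ and $q=1-p$. The weights of \citet{rst} are, for $d\ge1$,
\begin{gather*}
\kappa=1-\frac{1(D=0)Z}{p}-\frac{1(D>0)(1-Z)}{q},\\
\kappa_{(d)}=1(D=d)\,\frac{Z-p}{pq},\qquad
\kappa_{(0)}=1(D=0)\,\frac{(1-Z)-q}{pq}.
\end{gather*}

\begin{proposition}[Rose and Shem-Tov]\label{p:kappa}
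Suppose Assumptions \ref{a:late} and \ref{a:emco} hold conditional on $X$, with $0<p<1$. Let $g$ be measurable and $G=g(Y,D,X)$ integrable. Then
\begin{align*}
\text{(i)}\quad &\E[\kappa\,G]=\E[1_C\,G],\\
\text{(ii)}\quad &\E[\kappa_{(d)}\,G]=\E[1_{C_d}\,g(Y(d),d,X)]\qquad\text{for } d\ge1,\\
\text{(iii)}\quad &\E[\kappa_{(0)}\,G]=\E[1_C\,g(Y(0),0,X)].
\end{align*}
Both sides of (i) are finite. In (ii) and (iii), each side exists if and only if the other does.
\end{proposition}

Dividing by $\Pr(C)$, or by $\Pr(C_d)$ when it is positive, gives the conditional means in the original statement. We do not need compliers at every dose. Nor do we need $p$ to be bounded away from zero and one, although in that case the weights are bounded and all six expectations are finite. When $\bar D=1$, the proposition is Theorem 3.1 of \citet{abadie}.

The proof, in Appendix \ref{s:kappa}, starts by rewriting the weights as
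\begin{equation}\label{e:weights}
\kappa=\frac{1(D>0)-q}{Z-q},\qquad
\kappa_{(d)}=\frac{1(D=d)}{Z-q},\qquad
\kappa_{(0)}=\frac{-1(D=0)}{Z-q}.
\end{equation}
To see why this helps, fix an individual and let only her assignment vary. The denominator is $p$ with probability $p$ and $-q$ with probability $q$, so its reciprocal averages to $1-1=0$. If she is not a complier, then neither $G$ nor any numerator responds to assignment, and she contributes nothing. Her dose is irrelevant, so never-takers and the various always-takers need not be distinguished. If she is a complier, then $1(D>0)=Z$. Hence $\kappa=1$, and the other weights are the inverse probability weights of an ordinary experiment.

\section{Choice behavior: Explicit latent factors}

The second result concerns the following model.

\begin{assumption}[Two-factor choice model]\label{a:model}
There are random variables $U^{Ext},U^{Int}$ and thresholds $\pi_0(0)$, $\pi_0(1)$ and $\pi_1\ge\dots\ge\pi_{\bar D+1}$ such that, for $z\in\{0,1\}$ and $d\ge1$,
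\begin{align*}
D(z)=0&\iff U^{Ext}\le\pi_0(z),\\
D(z)=d&\iff U^{Ext}>\pi_0(z)\ \text{ and }\ \pi_{d+1}\le U^{Int}<\pi_d .
\end{align*}
Each factor has a strictly increasing marginal distribution function, and
$(Y(0),\dots,Y(\bar D),U^{Ext},U^{Int})\indep Z$. One of the events $\{\pi_0(1)<U^{Ext}\le\pi_0(0)\}$ and $\{\pi_0(0)<U^{Ext}\le\pi_0(1)\}$ has positive probability.
\end{assumption}

We use the conventions implicit in the original proof. ``Strictly increasing'' refers to the interval on which the factor is distributed, so uniform factors qualify. The factors may be constructed using independent random draws. Finally, the model lets the instrument push in either direction, while Assumption \ref{a:late} fixes one. We therefore label the values of $Z$ in the model so that $\pi_0(1)<\pi_0(0)$.

\begin{proposition}[Rose and Shem-Tov]\label{p:equiv}
With these conventions, Assumptions \ref{a:late} and \ref{a:emco} hold if and only if Assumption \ref{a:model} holds for the same potential treatments and outcomes. Each factor can be taken to be uniform on $[0,1]$.
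\end{proposition}

The idea is that, under \eqref{e:key}, two integers describe a person's choices:
\begin{equation}\label{e:NL}
N=1(D(0)>0)+1(D(1)>0),\qquad L=\max\{D(1),1\}.
\end{equation}
She participates when $N>1-z$, and her dose is then $L$. This is already a hurdle model, except that its factors are discrete. Noise smaller than one unit makes them continuous without changing a choice. With $\varepsilon$ uniform on $(0,1)$, the construction is
\begin{equation}\label{e:factors}
U^{Ext}=N-\varepsilon,\qquad U^{Int}=\varepsilon-L,\qquad \pi_0(z)=1-z,\qquad \pi_d=1-d\quad(d\ge1).
\end{equation}
Appendix \ref{s:equiv} verifies it and rescales each factor by its own distribution function. That function never has to be computed. These formulas replace the original allocation of $2\bar D+1$ types to intervals, its calculation of thresholds from type shares, and its two density checks.

\section{Conclusion}

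For a binary instrument and finitely many doses, monotonicity and EMCO amount to the condition $D(0)\in\{0,D(1)\}$. It implies that participation equals assignment for everyone who responds to the instrument, and that each person has at most one positive dose. Given instrument independence and relevance, the first fact yields the identification theorem and the second yields the two-factor model.

\appendix
\section{Proofs}

\subsection{Proofs of Propositions \ref{p:wald} and \ref{p:kappa}}\label{s:kappa}

\begin{proof}[Proof of Proposition \ref{p:kappa}]
Equation \eqref{e:weights} is checked by setting $Z=1$, where $Z-q=p$, and $Z=0$, where $Z-q=-q$. Thus every weight has the form $h/(Z-q)$, where $h$ is a function of $(D,X)$ and $|h|\le1$. Let $W$ collect $X$ and all potential treatments and outcomes. Conditional independence gives $\Pr(Z=1\mid W)=p$, so
\[
\E\Big[\frac1{Z-q}\,\Big|\,W\Big]=0,\qquad \E\Big[\frac1{|Z-q|}\,\Big|\,W\Big]=2 .
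\]
Outside $C$ we have $D=D(0)$ and $Y=Y(D(0))$, so $(1-1_C)hG$ is an integrable function of $W$. Its product with $1/(Z-q)$ is therefore integrable with mean zero. Only $C$ contributes to the weighted moments.

On $C$, equation \eqref{e:key} gives $D=Z\,D(1)$ and $1(D>0)=Z$. Substituting in \eqref{e:weights},
\begin{align*}
1_C\,\kappa\,G&=1_C\,G,\\
1_C\,\kappa_{(d)}\,G&=\frac Zp\;1_{C_d}\,g(Y(d),d,X),\\
1_C\,\kappa_{(0)}\,G&=\frac{1-Z}q\;1_C\,g(Y(0),0,X).
\end{align*}
The factors $Z/p$ and $(1-Z)/q$ are nonnegative, have mean one given $W$, and multiply functions of $W$. Dropping them therefore preserves the expectations of both the positive and the negative parts. This proves (i)--(iii) and the claim about existence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:wald}]
Take $X$ constant, so that $\E[V/(Z-q)]=\Delta[V]$ for integrable $V$. Parts (ii) and (iii) of Proposition \ref{p:kappa}, with $G=Y$ and $G=1$, read
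\begin{align*}
\Delta[Y1(D=d)]&=\E[1_{C_d}Y(d)], & \Delta[1(D=d)]&=\Pr(C_d)\qquad(d\ge1),\\
\Delta[Y1(D=0)]&=-\E[1_CY(0)], & \Delta[1(D=0)]&=-\Pr(C).
\end{align*}
Since $1_C=\sum_{d\ge1}1_{C_d}$, taking ratios gives (i) and (ii). Adding over doses gives $\Delta[Y]=\sum_{d\ge1}\E[1_{C_d}(Y(d)-Y(0))]$ and $\Delta[1(D>0)]=\Pr(C)$, and hence (iii).
\end{proof}

\subsection{Proof of Proposition \ref{p:equiv}}\label{s:equiv}

\begin{proof}
Suppose Assumption \ref{a:model} holds. If $D(0)>0$, then $U^{Ext}>\pi_0(0)>\pi_0(1)$, and $U^{Int}$ selects the same dose at both instrument values. This is \eqref{e:key}. Independence holds because the potential treatments are functions of the factors. Relevance holds because $C=\{\pi_0(1)<U^{Ext}\le\pi_0(0)\}$ has positive probability.

Conversely, suppose Assumptions \ref{a:late} and \ref{a:emco} hold. Draw $\varepsilon$ uniformly from $(0,1)$, independently of all other variables jointly, and use definitions \eqref{e:NL} and \eqref{e:factors}. By \eqref{e:key}, $D(z)=0$ when $N\le1-z$, and $D(z)=L\ge1$ otherwise. Since $N$ and $L$ are integers,
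\[
N\le1-z\iff N-\varepsilon\le1-z,\qquad\quad
L=d\iff -d\le\varepsilon-L<1-d .
\]
These are the choice equations of Assumption \ref{a:model}. The factors are functions of $(D(0),D(1),\varepsilon)$, so they and the potential outcomes are jointly independent of $Z$. Also, $\Pr(\pi_0(1)<U^{Ext}\le\pi_0(0))=\Pr(C)>0$.

Finally, each factor $U$ has no atoms, so its distribution function $F$ is continuous and $F(U)$ is uniform on $[0,1]$.\footnote{This is the probability integral transform. For $u\in(0,1)$, let $t$ be the largest solution of $F(t)=u$. Then $\Pr(F(U)\le u)=\Pr(U\le t)=u$.} Replace $U$ by $F(U)$ and each of its thresholds $t$ by $F(t)$. The events $\{U\le t\}\subseteq\{F(U)\le F(t)\}$ both have probability $F(t)$, and ties have probability zero, so choices are almost surely unchanged. Independence, the order of the dose thresholds, and the probability of $C$ are also preserved. The marginals are now uniform, as required.
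\end{proof}

The particular thresholds of \citet{rst} can also be recovered. After rescaling, $\pi_0(z)=\Pr(D=0\mid Z=z)$ and $\pi_d-\pi_{d+1}=\Pr(L=d)$. When $D(1)=0$, the value of $L$ does not affect choices, so there it may instead be an independent draw from the distribution of $D(1)$ given $D(1)>0$. The same proof then gives their $\pi_d-\pi_{d+1}=\Pr(D=d\mid Z=1,D>0)$. If a joint density for the factors is wanted, one can use independent copies of $\varepsilon$ for the two factors in \eqref{e:factors}.

\end{document}
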